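# Universal Consistency of Decomposition Methods for Support Vector Machines Stopped at a Fixed Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition methods for support vector machines (SVM) stop when the violation of the optimality condition is at most a tolerance $\epsilon$. Software keeps $\epsilon$ fixed, whereas existing consistency theorems require the optimization error to vanish as the sample grows. We prove that the tolerance need not vanish. For every universal kernel and every fixed $\epsilon<2$, the method with the working set selection of $SVM^{light}$, which includes the maximal violating pair rule, is universally consistent for suitable penalty parameters. With $l$ examples, working sets of size $q$, and Bayes error $R^*$, it takes $(2R^*+o(1))l/q$ iterations on average.

Consistency comes from the path that the method follows. The stopping criterion alone guarantees a limiting error of at most
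$$R^*+\frac{2\epsilon}{2+\epsilon}\cdot\frac{R^*(1-2R^*)}{1-R^*},$$
and this bound is sharp for the Gaussian kernel. Even pairs whose violation is within a factor $1-o(1)$ of the maximum can lead to an inconsistent classifier.

**Keywords**

Support vector machines, decomposition methods, stopping criteria, working set selection, universal consistency

## I. Introduction

Let $(x_i,y_i)$, $i=1,\dots,l$, be training data with $y_i=\pm1$. Let $K$ be a kernel with reproducing kernel Hilbert space $H$ and feature map $\phi$. An SVM is trained through the dual problem
$$
\begin{aligned}
\min_\alpha\quad & f(\alpha)=\tfrac12\|w\|^2-\sum_i\alpha_i,\qquad w=\sum_i\alpha_iy_i\phi(x_i),\\
\text{subject to}\quad & 0\le\alpha_i\le C,\qquad y^T\alpha=0.
\end{aligned}\tag{1}
$$
We write $w(x)=\langle w,\phi(x)\rangle$ and $g_i=-y_i\nabla f(\alpha)_i=y_i-w(x_i)$, and define
$$
\begin{aligned}
I_{up}&=\{i\mid \alpha_i<C,\ y_i=1\text{ or }\alpha_i>0,\ y_i=-1\},& m(\alpha)&=\max_{i\in I_{up}}g_i,\\
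I_{low}&=\{i\mid \alpha_i<C,\ y_i=-1\text{ or }\alpha_i>0,\ y_i=1\},& M(\alpha)&=\min_{i\in I_{low}}g_i.
\end{aligned}
$$
A feasible $\alpha$ is optimal exactly when $m(\alpha)\le M(\alpha)$. We call it *accepted* if it meets the usual stopping criterion
$$m(\alpha)-M(\alpha)\le\epsilon.\tag{2}$$
The resulting classifier is the sign of $h=w+b$, where $b=(m(\alpha)+M(\alpha))/2$. The gap at $\alpha=0$ is 2, so we assume $0<\epsilon<2$.

By the *standard method* we mean the following algorithm. It starts from $\alpha^0=0$. For a fixed even $q$, its working set consists of the $q/2$ indices of $I_{up}$ with the largest $g_i$ and the $q/2$ indices of $I_{low}$ with the smallest, with ties broken arbitrarily. It solves each sub-problem exactly and returns the first accepted iterate. This is the selection of $SVM^{light}$ [12] as formalized by Lin [14]. For $q=2$ it is sequential minimal optimization (SMO) with the maximal violating pair, used in LIBSVM [2] before version 2.8.

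Finite termination was proved by Keerthi and Gilbert [13] for $q=2$, and by Lin [14] for general $q$ under an assumption on the kernel matrix. We ask whether the classifier obtained at termination approaches the Bayes error.

For the exact solution of (1), the answer is Steinwart's universal consistency theorem [17]. Approximate solutions are usually handled by adding the optimization error to the statistical error; see [11], [15], [19], and the learning-time comparisons in [6]. Criterion (2) bounds the normalized duality gap by $\epsilon/2$, so this approach gives consistency only if $\epsilon\to0$. Hough and Vavasis [10] justify a different stopping rule under a particular data model. To our knowledge, consistency under (2) with fixed $\epsilon$ has not been established.

Section II proves that the standard method is universally consistent for every fixed $\epsilon<2$. Section III bounds the limiting error of an arbitrary accepted point. Section IV shows that this bound is sharp, and that consistency can fail for the constant-factor violating pairs of Chen, Fan, and Lin [4]. Lin [14] asked whether more flexible selections retain convergence. These selections do retain convergence and finite termination [4], but they lose the statistical guarantee.

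## II. Main Results on Consistency

The examples are independent draws from a distribution $P$ on $X\times\{-1,1\}$, where $X$ is a compact metric space. The kernel is continuous, satisfies $K(x,x)\le1$, and is *universal*, that is, $H$ is dense in $C(X)$. We write $E_P$ for the mean under $P$, $E_l$ for the sample mean, and $\mathbb E$ for expectation over the sample.

Let $R(h)$ be the error probability of $\operatorname{sgn}h$, and let $y^*(x)$ be a Bayes label. Put
$$p(x)=P(y\ne y^*(x)\mid x),\qquad \gamma(x)=1-2p(x),\qquad R^*=E_P\,p.$$
Throughout,
$$C=\frac1{\lambda l},\qquad \delta=\frac\epsilon2,\qquad \rho=1-\delta .$$
The usual approximation error of the SVM is
$$A(\lambda)=\inf_{v\in H,\,c\in\mathbb R}\Big\{\frac\lambda2\|v\|^2+E_P\big(1-y(v(x)+c)\big)_+\Big\}-2R^*.$$
The hinge risk of $y^*$ is $2R^*$, and $H$ is dense in $L^1(P_X)$. Hence $A(\lambda)\to0$ as $\lambda\to0$.

For a feasible $\alpha$, put $a_i=\alpha_i/C$ and
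$$\bar a=\frac1l\sum_ia_i,\qquad \mu(u)=\frac1l\sum_ia_iy_iu(x_i),\qquad D(\alpha)=-\lambda f(\alpha)=\bar a-\frac\lambda2\|w\|^2 .$$
Then $\mu(v+c)=\lambda\langle w,v\rangle$ for $v\in H$ and $c\in\mathbb R$. Let $D^*\le1$ be the maximum of $D$. Weak duality gives
$$\mathbb ED^*\le2R^*+A(\lambda).\tag{3}$$
At an accepted point, the definition of $b$ gives
$$\alpha_i<C\ \Rightarrow\ y_ih(x_i)\ge1-\delta,\qquad \alpha_i>0\ \Rightarrow\ y_ih(x_i)\le1+\delta.\tag{4}$$
In particular, $\lambda\|w\|^2=\mu(h)\le2$ there.

If one class has fewer than $q/2$ examples, we reduce $q$ to twice its size. If one class is empty, we take no step and let $h$ be the common label. The inequalities for a fixed sample used below are trivial in that case.

We first describe the iterations when $C$ is small. If all variables are at bounds, then $I_{up}$ and $I_{low}$ are disjoint and have the sizes of the two classes. Let $g^{up}$ be the $(q/2)$th largest $g_i$ in $I_{up}$, let $g^{low}$ be the $(q/2)$th smallest in $I_{low}$, and put $\Delta=g^{up}-g^{low}$.

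**Lemma II.1** *Suppose all variables of $\alpha$ are at bounds, and one iteration of the standard method produces $\alpha'$.*

1. *If $\Delta>2qC$, every selected variable moves to its opposite bound, and*
$$D(\alpha')-D(\alpha)\ge\frac q{2l}(\Delta-qC).$$
2. *In every case, $m(\alpha')-M(\alpha')\le\max(\Delta,0)+6qC$.*

*Proof:* Changing $q$ variables changes $w$ by at most $qC$ in norm, and so changes each $g_i$ by at most $qC$.

For part 1, move all selected variables to their opposite bounds. The new $g_i$ of each index chosen from $I_{up}$ still strictly exceeds the new $g_j$ of each index chosen from $I_{low}$. Any other feasible point of the sub-problem lowers $y_i\alpha_i$ in the first group and raises $y_j\alpha_j$ in the second by the same total amount. Such a direction has a positive directional derivative, so our point is the unique minimizer. The decrease of $f$ is at least $\frac12qC\Delta-\frac12q^2C^2$. Multiplying by $\lambda$ gives the claim.

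For part 2, put $z_i=a_i$ if $y_i=1$, and $z_i=1-a_i$ otherwise. Then $I_{up}=\{i\mid z_i<1\}$ and $I_{low}=\{i\mid z_i>0\}$. The sum of the $z_i$ over the working set is $q/2$ both before and after the iteration. Let $G^+\ge G^-$ be the $(q/2)$th and $(q/2+1)$st largest old values $g_i$ in the working set. Then $G^+\ge g^{up}$ and $G^-\le g^{low}$.

Suppose a selected index has $z_i'<1$ and $g_i>G^-+2qC$. Optimality in the sub-problem then forces $z'_j=0$ for the $q/2$ selected indices with the smallest old values. The sum of the $z'_j$ over the working set is thus less than $q/2$, a contradiction. Unselected members of $I_{up}$ have $g_i\le g^{up}$. With the symmetric argument for $I_{low}$, we obtain
$$m(\alpha')\le\max(g^{up},G^-)+3qC,\qquad M(\alpha')\ge\min(g^{low},G^+)-3qC.$$
Subtraction proves part 2. ■

Assume now that $8qC\le\epsilon$, and write $\Delta_k$ for the value of $\Delta$ at $\alpha^k$. By induction, every iteration that does not produce an accepted point has $\Delta_k>\epsilon-6qC\ge2qC$. Such an iteration leaves all variables at bounds and satisfies
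$$D(\alpha^{k+1})-D(\alpha^k)\ge\frac q{2l}(\epsilon-7qC).\tag{5}$$
The method therefore stops after a finite number $k^*$ of iterations.

We next introduce clipped functions, a familiar tool in SVM error analysis [3], [19]. Write $[t]=\max(-1,\min(1,t))$ and, for $B\ge1$,
$$\mathcal U(B)=\{[v+c]\mid \|v\|\le B,\ c\in\mathbb R\}.$$
Let $N(B,\eta)\ge B$ be any number such that each $u\in\mathcal U(B)$ admits a $v\in H$ with
$$\|v\|\le N(B,\eta),\qquad E_P|u-v|\le\eta.$$
Such a number exists and can be chosen independently of $P$. Indeed, $\mathcal U(B)$ is bounded and equicontinuous, so it has a finite $\eta/2$-net in $C(X)$. Universality lets us approximate each member of this net uniformly within $\eta/2$.

We use two standard facts. First, for $1\le B\le N$,
$$
\begin{aligned}
\mathbb E\sup_{u\in\mathcal U(B)}|(E_l-E_P)(yu)|&=O(B/\sqrt l),\\
\mathbb E\sup_{u\in\mathcal U(B),\,\|v\|\le N}\big|(E_l-E_P)|u-v|\big|&=O(N/\sqrt l).
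\end{aligned}\tag{6}
$$
These follow from symmetrization, Lipschitz contraction, and the Rademacher bound for balls of $H$ [1], since one may take $|c|\le B+1$ in $\mathcal U(B)$. Second, if $|u|\le1$, then
$$E_P(1-yu)-2R^*=E_P\,\gamma(1-y^*u)\ge R(u)-R^*\ge0,\tag{7}$$
which is a case of Zhang's inequality [20].

**Theorem II.2** *Let $0<\lambda\le1$, $0<\eta\le\epsilon/16$, and $T=1+\lceil\log_2(1/\eta)\rceil$. Suppose $B_0,\dots,B_T$ satisfy*
$$B_0\ge\frac4{\rho\sqrt\lambda},\qquad \eta B_{t+1}\ge N(B_t,\eta)\quad(0\le t<T),\qquad qB_T^2\le l.\tag{8}$$
*Then the standard method satisfies*
$$\mathbb ER(h)-R^*\le\frac{6-\epsilon}{2-\epsilon}A(\lambda)+O(\eta/\rho)\tag{9}$$
*and*
$$-O(\eta)\le\mathbb E\frac{qk^*}l-2R^*\le\Big(1+\frac2\epsilon\Big)A(\lambda)+O(\eta/\epsilon).\tag{10}$$
*The implied constants are absolute.*

The idea is as follows. While the gap is close to 2, $w$ stays small, as in the perceptron bound [16] and in kernel herding [5]. The positive and negative examples selected so far thus have nearly the same distribution. By comparing successive scales, we show that they exhaust almost all of the overlap between the classes. Few variables can change afterwards.

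*Proof:* For $1\le t\le T$, put $\zeta_t=16/(\lambda B_t^2)$. Since $B_{t+1}\ge B_t/\eta$, condition (8) gives
$$qC\le\zeta_T\le\dots\le\zeta_1\le\rho^2\eta^2,\qquad q/l\le\eta^2.$$
In particular, $8qC\le\epsilon$ and $2-\zeta_t\ge\epsilon$.

Let $k_t$ be the first $k\le k^*$ such that $\alpha^k$ is at bounds and $\Delta_k\le2-\zeta_t$. This index exists: either $\Delta_{k^*-1}\le2qC$, or $\alpha^{k^*}$ is at bounds and $\Delta_{k^*}\le\epsilon$. We have $k_T\le\dots\le k_1$. Put $\nu_t=qk_t/l$, and let $w_t,\mu_t,\bar a_t,D_t$ refer to $\alpha^{k_t}$. Note that $\bar a_t\le\nu_t$.

*Step 1: the selected examples are balanced.* By Lemma II.1, each iteration before $k_t$ increases $D$ by at least $(1-\zeta_t)q/l$. Hence
$$(1-\zeta_t)\nu_t\le D_t\le1.\tag{11}$$
Thus $\nu_t\le2$ and $\frac\lambda2\|w_t\|^2=\bar a_t-D_t\le2\zeta_t$, which gives $\lambda\|w_t\|\le8/B_t$.

For $0\le t<T$, define $Z_t=\sup_{u\in\mathcal U(B_t)}|\mu_{t+1}(u)|$. Given such a $u$, choose $v$ as in the definition of $N(B_t,\eta)$. Then
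$$|\mu_{t+1}(u)|\le\lambda\|w_{t+1}\|\,\|v\|+E_l|u-v|\le8\eta+E_l|u-v|.$$
Since $N(B_t,\eta)\le\eta\sqrt l$, (6) yields
$$\mathbb EZ_t=O(\eta).\tag{12}$$

*Step 2: they exhaust the overlap.* At $\alpha^{k_t}$, let $b_t=(g^{up}+g^{low})/2$. Apart from at most $q$ indices, members of $I_{up}$ have $g_i\le g^{up}$ and members of $I_{low}$ have $g_i\ge g^{low}$. Since $g^{up}-g^{low}\le2-\zeta_t$, every non-exceptional index with $\alpha_i^{k_t}=0$ satisfies
$$y_i(w_t(x_i)+b_t)\ge\zeta_t/2.$$
The function $u_t=[2(w_t+b_t)/\zeta_t]$ therefore equals $y_i$ at these examples. It lies in $\mathcal U(B_t)$, because $2\|w_t\|/\zeta_t\le B_t$.

At most $l(\nu_t-\nu_{t+1})$ variables change between iterations $k_{t+1}$ and $k_t$. Using $0\le1-y_iu_t(x_i)\le2$, we get, for $1\le t<T$,
$$
\begin{aligned}
E_l(1-yu_t)&\le\frac1l\sum_ia_i^{k_t}\big(1-y_iu_t(x_i)\big)+\frac{2q}l\\
&\le\bar a_{t+1}-\mu_{t+1}(u_t)+2(\nu_t-\nu_{t+1})+\frac{2q}l\\
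&\le2\nu_t-\nu_{t+1}+Z_t+\frac{2q}l .
\end{aligned}
$$
By (6) and (7), the expectation of the left side is at least $2R^*-O(\eta)$. So the deficits $d_t=2R^*-\mathbb E\nu_t$ satisfy
$$d_t\le\tfrac12d_{t+1}+O(\eta).$$
As $d_T\le1$ and $2^{1-T}\le\eta$, it follows that
$$\mathbb E\nu_1\ge2R^*-O(\eta).\tag{13}$$

*Step 3: few later changes are possible.* Put $V=q(k^*-k_1)/l$. Apply (5) from iteration $k_1$ on, omitting the last iteration, which does not decrease $D$. This gives
$$\tfrac12(\epsilon-7qC)(V-q/l)\le D^*-D_1\le1.$$
Since $7qC\le\epsilon\eta/2$, we have $\epsilon V\le2(D^*-D_1)+O(\eta)$. By (3), (11), and (13),
$$\epsilon\,\mathbb EV\le2A(\lambda)+O(\eta).\tag{14}$$
Also $qk^*/l=\nu_1+V$ and $\nu_1\le D^*+2\zeta_1$. Together with (3), (13), and (14), this proves (10).

*Step 4: the returned classifier.* Now let $a,w,\mu,h$ refer to the accepted point. Define
$$u=[h/\rho],\qquad u'=[h/(1+\delta)],\qquad \psi=(1+\delta)u'-\rho u.$$
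Both $u$ and $u'$ belong to $\mathcal U(B_0)$, and $|\psi|\le\epsilon$. Hence
$$\mu(\psi)\le\mu_1(\psi)+\epsilon V\le2Z_0+\epsilon V.$$
If $a_i>0$, then $y_ih(x_i)\le1+\delta$, so clipping $h$ at $\pm(1+\delta)$ cannot decrease $y_ih(x_i)$. Therefore $(1+\delta)\mu(u')\ge\mu(h)=\lambda\|w\|^2$, and
$$\rho\,\mu(u)\ge\lambda\|w\|^2-2Z_0-\epsilon V.$$
If $a_i<1$, then $y_iu(x_i)=1$ by (4). Consequently,
$$E_l(1-yu)=\bar a-\mu(u)\le D^*+\frac{2Z_0+\epsilon V}\rho .$$
Take expectations and apply (3), (6), (7), (12), and (14). Since $u$ and $h$ have the same sign,
$$\mathbb ER(h)-R^*\le(1+2/\rho)A(\lambda)+O(\eta/\rho),$$
which is (9). ■

For fixed $\lambda$ and $\eta$, condition (8) can be met for all large $l$. Thus, at fixed $\lambda$, the limiting excess error is at most $5A(\lambda)$ for every $\epsilon\le1$. There is no additive term in $\epsilon$. We now let $\lambda$ vary with $l$.

**Theorem II.3** *Fix $\epsilon\in(0,2)$ and $q$, and let $\lambda_l\to0$. In each case below, the standard method with $C_l=1/(\lambda_ll)$ satisfies*
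$$\mathbb ER(h)\to R^*\qquad\text{and}\qquad\mathbb E(qk^*/l)\to2R^*.$$

1. *$K$ is any universal kernel, $P$ is arbitrary, and $\lambda_l\ge\bar\lambda_l$, for a certain sequence $\bar\lambda_l\to0$ depending only on $K$, $\epsilon$, and $q$.*
2. *$K$ is a Matérn kernel on $[0,1]^d$, $P$ is arbitrary, and $\log(1/\lambda_l)=o(\log l)$.*
3. *$K$ is a Matérn kernel on $[0,1]^d$, $P_X$ has a density, and $C_l\to0$.*
4. *$K$ is a Gaussian kernel on $[0,1]^d$, $P_X$ has a density, and $1/\lambda_l$ is bounded by a power of $\log l$.*

*Proof:* Since $A(\lambda_l)\to0$, it suffices to meet (8) with arbitrarily small $\eta$ when $l$ is large.

For case 1, choose $N$ independently of $P$. For each integer $n\ge16/\epsilon$, construct the $B_t$ with $\eta=1/n$ and $B_0=4\sqrt n/\rho$. Choose strictly increasing integers $l_n\ge qB_T^2$, and set $\bar\lambda_l=1/n$ for $l_n\le l<l_{n+1}$.

In the other cases we fix $\eta$, and hence $T$, and take equality in the first two conditions of (8). Constants may now depend on the kernel. For a Matérn kernel, $H$ is a Sobolev space of order $s>d/2$ with an equivalent norm. If a function is bounded by 1 and supported in $[-1,2]^d$, its mollification at radius $r\le1$ has norm $O(r^{-s})$.

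In case 2, every $u\in\mathcal U(B)$ is Hölder continuous with a fixed exponent $\beta>0$ and constant $O(B)$. Extend it to $[-1,2]^d$ by projection onto $X$, and by zero beyond. Mollifying at a radius proportional to $(\eta/B)^{1/\beta}$ shows that $N(B,\eta)$ may be taken polynomial in $B$. Then $B_T$ is polynomial in $1/\lambda_l$, so $B_T=l^{o(1)}$.

In case 3, let $u=[v+c]\in\mathcal U(B)$ and $0<\eta'<1$. Divide $X$ into cubes of side $1/n$, where $n=\lceil(B/\eta')^{1/s}\rceil$. By the Bramble–Hilbert lemma, including its fractional-order form [8], there is a piecewise polynomial $\pi$ of degree less than $s$ with
$$\|v-\pi\|_{L^2(X)}=O(Bn^{-s})=O(\eta').$$
Extended by zero, $[\pi+c]$ has variation $O(n)$ on almost every line parallel to a coordinate axis. Its mollification at radius $\eta'/n$ is therefore within $O(\eta')$ of $u$ in $L^1(X)$. This mollification is bounded by 1 and has norm $O((n/\eta')^s)$.

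Since $P_X$ has a density, we can choose $\eta'$, independently of $B$, so that the error in $L^1(P_X)$ is at most $\eta$. Thus $N(B,\eta)$ may be taken linear in $B$. It follows that $B_T^2/l=O(C_l)\to0$.

In case 4, a function $v$ of norm at most $B$ extends to an entire function that is $O(B)$ on the polydisc of radius 2. Its Taylor polynomial $\pi$ of degree $n=O(1+\log(B/\eta'))$ approximates it within $\eta'$ on $X$. Proceed as in case 3, but mollify with a probability density that has a finite first moment and a compactly supported Fourier transform. The result has Gaussian norm $\exp(O((n/\eta')^2))$. Hence we may take $\log N(B,\eta)=O((1+\log B)^2)$. Then $\log B_T$ is bounded by a power of $\log\log l$, and (8) holds eventually. ■

Case 3 includes the Laplace kernel and allows every sequence with $C_l\to0$ and $lC_l\to\infty$. For a general kernel, one does not need to know $\bar\lambda_l$, because a grid search is enough.

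**Corollary II.4** *Fix any universal kernel and any $\epsilon\in(0,2)$. Run the standard method with $q=2$ for each $C=2^j/l$, $j=0,\dots,l$. Return the classifier with the smallest error on $l$ further independent examples. Its expected error tends to $R^*$ for every $P$.*

*Proof:* All runs terminate by [13]. By Hoeffding's inequality and a union bound, selection adds $O(\sqrt{(\log l)/l})$ to the smallest expected error. For each fixed $j$, Theorem II.2 therefore bounds the limiting excess error by $\frac{6-\epsilon}{2-\epsilon}A(2^{-j})$. Let $j\to\infty$. ■

## III. Extension to Arbitrary Accepted Points

We now make no assumption on how an accepted point is found. The resulting bound resembles that of Cover and Hart [7] for the nearest neighbor rule.

**Theorem III.1** *If $\lambda_l\to0$ and $C_l\to0$, then*
$$
\limsup_{l\to\infty}\ \mathbb E\sup_{\alpha\text{ accepted}}\big(R(h)-R^*\big)
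\le\frac{2\epsilon}{2+\epsilon}E_P\frac{p(1-2p)}{1-p}
\le\frac{2\epsilon}{2+\epsilon}\cdot\frac{R^*(1-2R^*)}{1-R^*}.
$$

*Proof:* Fix $\delta'\in(\delta,1)$ and define the following functions of $x$:
$$c=1-\delta'+\frac{2\delta'\gamma}{1-p},\qquad W=\frac{2\delta'p\gamma}{1-p}.$$
Then $|c-1|\le\delta'$ and
$$W=p(c-1+\delta')=\gamma(1+\delta'-c).\tag{15}$$
For any fixed $v\in H$,
$$\mu(h-cy^*)=\lambda\langle w,w-v\rangle+\mu(v-cy^*)\ge-\frac\lambda4\|v\|^2-E_l|v-cy^*|.\tag{16}$$

We bound the left side by the sample mean of a Lipschitz loss. Let $a^-(z)$ decrease linearly from 1 to 0 on $[1-\delta',1-\delta]$, and let $a^+(z)$ do so on $[1+\delta,1+\delta']$. Extend both continuously by constants. With $z=y^*(x)h(x)$, define
$$
\Phi=\begin{cases}a^+(z)(z-c)_+-a^-(z)(c-z)_+&\text{if }y=y^*(x),\\ c-z&\text{otherwise.}\end{cases}
$$
If $y_i=y^*(x_i)$, then (4) gives $a^-(z)\le a_i\le a^+(z)$, so $a_i(z-c)\le\Phi$. Otherwise $a_i(c-z)\le c-z$, because $z>c$ forces $a_i=1$. Thus
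$$\mu(h-cy^*)\le E_l\Phi.\tag{17}$$

The conditional mean of $\Phi$ given $x$ is

- equal to $\gamma(z-c)$ for $z\le1-\delta'$;
- at most $p(c-z)$ for $1-\delta'\le z\le c$;
- at most $\gamma(z-c)$ for $c\le z\le1+\delta'$;
- at most zero for $z\ge1+\delta'$.

By (15), it is always at most $W$. For $z\le0$ it is at most $-\gamma c=W-(1+\delta')\gamma$. Therefore
$$E_P\Phi\le E_PW-(1+\delta')\big(R(h)-R^*\big).\tag{18}$$

The loss $\Phi$ is Lipschitz in $h(x)$, with a constant depending only on $\delta$ and $\delta'$, and it is bounded at $h(x)=0$. Accepted points have $\|w\|\le\sqrt{2/\lambda}$ and $|b|\le1+\|w\|$. As in (6), the expected supremum of $|(E_l-E_P)\Phi|$ over these points is $O(1/\sqrt{\lambda l})\to0$.

Combining (16)–(18), the limit superior in the theorem is at most
$$\frac{E_PW+E_P|v-cy^*|}{1+\delta'}.$$
Let $v$ approach $cy^*$ in $L^1(P_X)$, and then let $\delta'\downarrow\delta$. This gives the first inequality. The second is Jensen's inequality for the concave function $p(1-2p)/(1-p)=1+2p-1/(1-p)$. ■

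## IV. Inconsistency Under More Flexible Working Set Selections

The next theorem shows that Theorem III.1 is sharp, and that nearly maximal violating pairs are not enough for Theorem II.3.

**Theorem IV.1** *Let $K$ be a Gaussian kernel of any fixed width on $[0,1]$. Fix $\epsilon\in(0,2)$, $p\in(0,1/2)$, and $\eta>0$. Let $\lambda_l\to0$ and $\lambda_l^2l\to\infty$. For each statement below, there are a distribution with $R^*=p$ and an infinite sequence of sample sizes along which the statement holds with probability tending to one.*

1. *Some accepted point satisfies*
$$R(h)-R^*\ge\frac{2\epsilon}{2+\epsilon}\cdot\frac{p(1-2p)}{1-p}-\eta.$$
2. *Some run of SMO starts at zero, solves all sub-problems exactly, and selects only pairs $i\in I_{up}$, $j\in I_{low}$ with*
$$g_i-g_j\ge(1-o(1))\big(m(\alpha)-M(\alpha)\big),$$
*uniformly over its iterations, yet its first accepted iterate satisfies*
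$$R(h)-R^*\ge\frac\epsilon2\cdot\frac{p(1-2p)}{1-p}-\eta.$$

In our distributions, $y$ is independent of $x$ and $P(y=-1)=p$. Thus $R(h)-R^*\ge\gamma P(h(x)<0)$, where $\gamma=1-2p$.

We first work at a single scale. Fix
$$\theta\in(0,1),\qquad \iota\in[0,1),\qquad r_0\in(0,\gamma),\qquad r_\theta\in(-p,0),\qquad r_1=\gamma+p\iota.$$
Let $\xi$ take the values $0,\theta,1$ with probabilities determined by
$$\pi_0r_0=\kappa(1-\theta),\qquad \pi_\theta r_\theta=-\kappa,\qquad \pi_1r_1=\kappa\theta,$$
where $\kappa>0$ normalizes their sum. Both $r_\xi$ and $\xi r_\xi$ have mean zero. Moreover,
$$\gamma\pi_1\to\frac{\theta p\gamma}{1-p}\qquad\text{as }r_0\to\gamma,\ r_\theta\to-p,\ \iota\to0.\tag{19}$$

Let $t$ have a fixed distribution with finite support and be independent of $\xi$. Consider inputs of the form
$$x=t+\tau\xi+e,\qquad \tau=\lambda_l^{1/3},\qquad 0\le e\le\lambda_l^2,\tag{20}$$
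with $y$ independent of $(t,\xi,e)$. All estimates below hold as $l\to\infty$, uniformly in the law of $e$.

**Lemma IV.2** *Fix an affine function $z(\xi)$. With probability tending to one, there are a feasible $\hat\alpha\in\{0,C\}^l$ and a number $\hat b$ with the following properties.*

1. *$\|\hat w\|=O(1/\tau)$, and $\hat w(x)+\hat b=z(\xi)+o(1)$ uniformly over points of the form (20).*
2. *$\hat\alpha_i=C$ for all positive examples with $\xi_i=1$ and all negative examples with $\xi_i\ne1$. If $\iota=0$, this holds for all negative examples.*
3. *Both $0$ and $C$ occur among the positive examples with $\xi_i=0$, and among those with $\xi_i=\theta$.*
4. *If $\iota>0$, then for each value of $t$ there are $\Omega(l)$ negative examples with that value, $\xi_i=1$, and $\hat\alpha_i=0$.*

*Proof:* Put $w_0=\lambda^{-1}E_P\big(r_\xi\phi(t+\tau\xi)\big)$. The two vanishing moments and Taylor's formula give $\|w_0\|=O(\tau^2/\lambda)=O(1/\tau)$. Set
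$$\psi_t=\frac{\phi(t+\tau\theta)-\phi(t)}{\tau\theta},\qquad \bar w=w_0+\sum_t\big(\beta_t\phi(t)+\beta'_t\psi_t\big).$$
With $z'$ denoting the slope of $z$, determine $\beta,\beta',\hat b$ by
$$\sum_t\beta_t=0,\qquad \bar w(t)+\hat b=z(0),\qquad \langle\bar w,\psi_t\rangle=z'/\tau\quad\text{for all }t.$$
As $\tau\to0$, we have $\psi_t\to\phi'(t)$. The vectors $\phi(t),\phi'(t)$ are linearly independent, as their Fourier transforms show. The matrix of the system therefore converges to a positive definite Gram matrix bordered by one nonzero constraint vector, and this limit is invertible.

The right side of the system is $O(1/\tau)$, so $\beta$, $\beta'$, and $\|\bar w\|$ are $O(1/\tau)$. The second derivative of $\bar w$ is then $O(1/\tau)$. Since $\bar w(t+\tau\xi)+\hat b$ agrees with $z(\xi)$ at $\xi=0$ and $\xi=\theta$, the two differ by $O(\tau)$ for $0\le\xi\le1$.

Absorbing the correction into the weights, we can write
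$$\bar w=\lambda^{-1}E_P\big(r'_{t,\xi}\phi(t+\tau\xi)\big).$$
Here $E_P\,r'_{t,\xi}=0$, $r'_{t,1}=r_1$, and $r'_{t,\xi}-r_\xi=O(\lambda/\tau^2)=O(\tau)$.

Now choose the $\hat\alpha_i$ independently. A negative example receives $C$ with probability $n_\xi$, where $n_0=n_\theta=1$ and $n_1=1-\iota$. A positive example receives $C$ with probability $(r'_{t,\xi}+pn_\xi)/(1-p)$. The latter equals 1 when $\xi=1$, and is otherwise bounded away from 0 and 1 for large $l$. All remaining variables are zero.

The conditional mean of $y_i\hat\alpha_i/C$ given $(t,\xi,e)$ is $r'_{t,\xi}$. Hence $\hat w$ has mean $\bar w+O(\lambda)$ and root mean square deviation at most $1/(\lambda\sqrt l)\to0$.

The integer $\sum_iy_i\hat\alpha_i/C$ has mean zero and is $O(\sqrt l)$ in probability. Restore feasibility by switching that many positive examples with $\xi_i=0$. This changes $\hat w$ by $O(C\sqrt l)=o(1)$ in probability. Properties 1 and 2 now hold, and properties 3 and 4 follow from the law of large numbers. ■

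*Proof of Theorem IV.1:* We prove both statements for (20), and then combine infinitely many scales into one distribution. Fix $\delta'\in(0,\delta)$.

*Statement 1.* Take $\iota=0$, $\delta'\le\theta<2\delta'/(1+\delta')$, and
$$z(\xi)=1+\delta'-2\delta'\xi/\theta.$$
Then $z(0)=1+\delta'$, $z(\theta)=1-\delta'$, and $-1+\delta'\le z(1)<0$. At the point given by Lemma IV.2, $g_i-\hat b=y_i-z(\xi_i)+o(1)$. Properties 2 and 3 give
$$m(\hat\alpha)=\hat b+\delta'+o(1),\qquad M(\hat\alpha)=\hat b-\delta'+o(1).$$
So $\hat\alpha$ is accepted, and $h=z(\xi)+o(1)$ is negative whenever $\xi=1$. The excess error is at least $\gamma\pi_1$. Choose $\delta'$ near $\delta$ and $\theta$ near $2\delta'/(1+\delta')$, and apply (19).

*Statement 2.* Take $\theta=\delta'$ and $\iota>0$, and obtain $\hat\alpha$ from Lemma IV.2 with $z=0$. We first lead SMO from zero to $\hat\alpha$.

Pair the positive and negative examples having $\hat\alpha_i=C$, and let $n$ be the number of pairs. The vectors $C(\phi(x_i)-\phi(x_j))-\hat w/n$ have norm at most $4C$ and sum to zero. We use the classical greedy rearrangement. The unused vectors sum to the negative of the current partial sum, so one of them has a nonpositive inner product with it. Taking that vector next keeps every partial sum at most $4C\sqrt l=o(1)$ in norm.

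Select the pairs in this order. After $k$ of them, $w=(k/n)\hat w+o(1)$, so $w$ is constant on the sample up to $o(1)$. The next pair therefore has violation $2-o(1)$, while the gap is at most $2+o(1)$. Thus the pair is admissible and (2) is not met. The proof of Lemma II.1(1), which does not use maximality, shows that the exact step moves both variables to $C$.

From $\hat\alpha$, continue with maximal violating pairs. Each further step moves two variables to their opposite bounds and increases $D$ by at least $(\epsilon-2C)/l$. The run therefore ends at an accepted point $\alpha$ with
$$D(\alpha)-D(\hat\alpha)\ge(\delta-C)V,\qquad V=\frac1l\sum_i|a_i-\hat a_i|.\tag{21}$$

A second application of Lemma IV.2 supplies a function $h_0=v+c$ with $\|v\|=O(1/\tau)$ and $h_0(x)=1+\delta'-2\xi+o(1)$. The definition of $D$ gives the identity
$$D(\alpha)-D(\hat\alpha)=\frac1l\sum_i(a_i-\hat a_i)\big(1-y_ih_0(x_i)\big)-\frac\lambda2\|w-v\|^2+\frac\lambda2\|\hat w-v\|^2 .$$
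The last term is $O(\lambda/\tau^2)=o(1)$. Positive examples with $\xi_i=1$ and negative examples with $\xi_i\ne1$ have $\hat a_i=1$ and $1-y_ih_0(x_i)>0$, so their terms in the sum are nonpositive. For all other examples, $|1-y_ih_0(x_i)|=\delta'+o(1)$. Hence
$$D(\alpha)-D(\hat\alpha)\le\delta'V+o(1).$$
Together with (21), this forces $V=o(1)$.

By property 4, for each $t$ some negative example with $\xi_i=1$ still has $\alpha_i=0$. At that example, (4) gives $h(x_i)\le-\rho$. Every input with the same $(t,\xi)$ is within $\lambda^2$ of it, and $\|w\|\le\sqrt{2/\lambda}$. So $h<0$ whenever $\xi=1$, and the excess error is at least $\gamma\pi_1$. Choose $\delta'$ near $\delta$ and apply (19).

*One fixed distribution.* For either statement, fix the parameters as above. Let $\xi^{(1)},\xi^{(2)},\dots$ be independent copies of $\xi$, and put
$$x=\sum_{n\ge1}\tau_n\xi^{(n)},\qquad \tau_n=\lambda_{l_n}^{1/3}.$$
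We choose the increasing integers $l_n$ inductively. The earlier choices fix the law of $t=\sum_{j<n}\tau_j\xi^{(j)}$. Take $l_n$ so large that the conclusion for (20) holds with probability at least $1-1/n$ for every law of $e$. In statement 2, also require the violation ratio to be at least $1-1/n$. Finally, require
$$\tau_n\le2^{-n}\qquad\text{and}\qquad\tau_n\le2^{-n}\lambda_{l_j}^2\quad\text{for all }j<n.$$
Then $x\in[0,1]$, and at each sample size $l_n$ its distribution has the form (20). ■

## V. Conclusions and Discussions

A fixed stopping tolerance is compatible with universal consistency, and the working set selection is what makes it so. Take the Gaussian kernel and $\lambda_l=\max(\bar\lambda_l,l^{-1/4})$. Maximal violating pairs give a consistent classifier for every distribution. With the same parameters, starting point, and stopping criterion, pairs that attain any prescribed fraction $\sigma<1$ of the maximal violation can fail.

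The loss at common tolerances is small. The maximum of $p(1-2p)/(1-p)$ is $3-2\sqrt2$, so for $\epsilon=10^{-3}$ Theorem III.1 bounds the limiting excess error of every accepted point by $1.8\times10^{-4}$. For the standard method, under the conditions of Theorem II.3, the limiting excess error is zero even at $\epsilon=1.9$.

The constant $2R^*$ in the iteration count also occurs in Steinwart's results on the fraction of support vectors of the exact solution [18]. Here it counts all variable selections made during training. For $q=2$, the expected number of iterations per example converges to the Bayes error itself.

The analysis assumes exact sub-problem solutions, no shrinking, and small $C$. For general kernels, the sequence $\bar\lambda_l$ may decrease very slowly, and we do not claim optimal learning rates. Whether the second-order selection [9] of later LIBSVM versions is consistent at a fixed tolerance remains open. Theorem III.1 applies to its accepted points, but Step 1 of Theorem II.2 does not apply to its path.
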